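# Limits on the Gain from Rao-Blackwellization in One-Wave Link-Tracing Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharp limits are derived for the variance reduction that Rao-Blackwellization gives under the one-wave link-tracing design of Vincent (2017). The setting is asymptotic: degrees are bounded, the sampling fraction tends to zero, and the expected number of links within the initial sample diverges. With one stratum, reciprocated links and a fixed tracing probability $\beta<1$, the variance of the population size estimator falls by a factor of at most $1+\beta(2-\beta)\kappa+O((1+\kappa)^{8/9})$ on every network, where $\kappa$ is the mean excess degree. Unions of stars attain $1+\beta(2-\beta)\kappa$. In the same setting, the largest factor for the sample mean is found to within an additive constant of one. For population size, a bound of order $1+\beta\kappa$ also holds with unreciprocated nominations and several comparable strata.

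## 1 Introduction

Recruitment from a hidden population is costly, so it matters how much precision is bought by tracing links. Vincent and Thompson (2017) and Vincent (2017) compute the estimators of Frank and Snijders (1994), or a stratified extension, from the initial sample. The traced units are then brought in by averaging over all reorderings of the final sample. In the simulations of Vincent (2017), this Rao-Blackwell step divides the variance of the size estimator by a factor between about 1.2 and 2.2. Here that factor is called the *gain*, and the question is how large it can be on the most favourable network.

The averaging idea comes from adaptive cluster and adaptive web sampling (Thompson, 1990, 2006). Explicit improved estimators for adaptive cluster sampling are given by Félix-Medina (2000) and Dryver and Thompson (2005). García-Segador and Zhang (2024) study admissibility in graph sampling, and Cheng, Eck and Crawford (2020) give the large-sample behaviour of the unimproved size estimator under a random graph model. For the link-tracing estimators the gain appears to have been assessed only by simulation.

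Let $\beta$ be the largest tracing probability and $\kappa$ the mean excess degree. The following are proved in the bounded-degree, small-sampling-fraction regime of Section 2.

1) The asymptotic variance of the Rao-Blackwellized size estimator is given by an explicit formula when there is one stratum. The formula is a lower bound when there are several comparable strata (Theorem 1).

2) With comparable strata and arbitrary nominations, the gain is $O(1+\beta\kappa)$ (Theorem 2).

3) With one stratum, reciprocated links and fixed $\beta<1$, the largest gain is asymptotic to $\beta(2-\beta)\kappa$ as $\kappa$ grows (Theorem 3). For the sample mean it is determined to within one (Theorem 4).

4) In the setting of 3), on regular networks of girth at least seven, the gain for population size is below four and tends to one as $\beta\kappa$ grows. An explicit estimator based on the same data gains $\beta^2\kappa^2$ (Section 6).

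The main difficulty is that the recruits of two initial units can be linked when those units are three steps apart. A direct count of such pairs gives only a bound that is quadratic in the degrees. The proofs show that, in the setting of 3), such pairs cannot raise the leading term on any network.

## 2 Sampling Design

Let $U=\{1,\dots,N\}$ be partitioned into strata $U_1,\dots,U_K$ of sizes $N_k$. For distinct units, write $i\to j$ if $i$ nominates $j$, write $i\leftrightarrow j$ if each nominates the other, and write $i\sim j$ if at least one does. A pair with $i\sim j$ is a *link*. Distances and connectedness refer to links. The network is *reciprocated* if $i\sim j$ implies $i\leftrightarrow j$.

Define $\Gamma_i=\{j:i\to j\}$, and for $e\subseteq U$ define $\Gamma[e]=e\cup\bigcup_{i\in e}\Gamma_i$. Define $m$ to be the number of links, $d_i$ the number of links at $i$, and $w_k$ the number of nominations into $U_k$. The mean excess degree is
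$$\kappa=\frac{\sum_i d_i(d_i-1)}{\sum_i d_i}.$$
Thus there are $\kappa m$ paths with two links.

Each unit enters the initial sample $S_0$ independently, with a probability $\alpha_i$ that depends on its stratum. These units are *seeds*, and $x_i$ indicates that $i$ is a seed. Each nomination $i\to j$ carries an independent coin with success probability $\beta_{ij}\in(0,1]$, which depends on the two strata. The final sample $S$ consists of the seeds and the units they nominate with a successful coin. Define $\alpha=\max\alpha_i$, $\beta=\max\beta_{ij}$ and $q=1-\beta$.

Limits are taken along a sequence of populations satisfying the following assumptions.

- **(A1)** $K$, the tracing probabilities and a bound $\Delta$ on the degrees are fixed.
- **(A2)** $\alpha\to0$ and $\sigma^2:=\alpha^2N\to\infty$.
- **(A3)** $N_k/N$ and $w_k/N_k$ are bounded away from zero for every $k$.
- **(A4)** The strata are comparable: a fixed $\rho$ bounds the ratio of any two seed probabilities, of any two tracing probabilities, and of any two of the averages $w_k/N_k$.

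With one stratum, $\rho=1$. Assumption (A2) is stronger than the condition $\alpha N\to\infty$ in Vincent (2017). It is needed for the expected number of links within $S_0$ to diverge.

## 3 Estimation

### 3.1 Population Size Estimation

Define $n_0=|S_0|$ and $n_{0k}=|S_0\cap U_k|$. Define $t_k$ to be the number of nominations from $S_0$ into $U_k$, and $r_k$ the number from $S_0$ into $S_0\cap U_k$. The preliminary and improved estimators are
$$\hat N=\sum_{k=1}^K n_{0k}\frac{t_k+1}{r_k+1},\qquad \hat N_{RB}=E[\hat N\mid D_R].$$
Other fixed stabilizing constants give the same results, by Claim 4 of the supplementary materials. The reduced data $D_R$ record the sampled units, their observations and the numbers $n_{0k}$, but not which units are seeds. For a fixed population, conditioning on $D_R$ is the same as conditioning on $(S,n_{01},\dots,n_{0K})$.

### 3.2 Population Mean Estimation

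Let $z_i$ be the response of unit $i$ and $\bar z$ the population mean. With one stratum, the preliminary estimator is the seed mean $\bar z_{S_0}$, taken to be zero if $S_0$ is empty. Its improved version is $\bar z_{RB}=E[\bar z_{S_0}\mid D_R]$.

## 4 Variance Result

For a nonempty $e\subseteq U$ and a connected set $C$, define $\alpha_e=\prod_{i\in e}\alpha_i$ and $P_e(C)=P(S=C\mid S_0=e)$. Say that $e$ *covers* $C$ if $e\subseteq C\subseteq\Gamma[e]$. This is necessary for $P_e(C)>0$. Unless stated otherwise, $e$ and $f$ range over unordered pairs and $C$ ranges over connected sets.

Give a nomination $i\to j$ with $j\in U_k$ the weight $N_k\alpha_i\alpha_j/(N\,E[r_k])$. Define $\pi_e$ to be the total weight of the nominations within $e$, so that $\pi$ is a probability distribution on links. Define
$$A(C)=\sum_e\pi_eP_e(C),\qquad T(C)=\sum_e\alpha_eP_e(C),\qquad B(C)=\sum_{i\in U}P_i(C),$$
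and extend these additively to families of sets. Then $A$ is a probability distribution. Define $\mathcal H=\{C:B(C)>0\}$, the family of sets that a single seed can produce. With $0/0=0$, define
$$V_0=\sum_e\frac{\pi_e^2}{\alpha_e},\qquad V_{RB}=\frac{A(\mathcal H)^2}{T(\mathcal H)}+\sum_{C\notin\mathcal H}\frac{A(C)^2}{T(C)},\qquad g=\frac{V_0}{V_{RB}}.\tag{1}$$

By (A4), a nomination into $U_k$ has weight at most $\rho N_k/(Nw_k)\le\rho^2/m$. Hence
$$\pi_e\le\frac{2\rho^2}{m},\qquad V_0\le\frac{2\rho^4}{\alpha^2m}.\tag{2}$$
The Cauchy-Schwarz inequality gives $1/\sum_CT(C)\le V_{RB}\le V_0$, so both $V_0$ and $V_{RB}$ are of exact order $\sigma^{-2}$. With one stratum and reciprocated links, $\pi_e=1/m$ on links and $V_0=1/(\alpha^2m)$.

**Theorem 1:** *Under (A1)–(A4),*
$$\operatorname{Var}(\hat N)=(1+o(1))N^2V_0,\qquad \operatorname{Var}(\hat N_{RB})\ge(1+o(1))N^2V_{RB},$$
*and the second relation is an equality if $K=1$. The gain is therefore at most $(1+o(1))g$, with equality if $K=1$.*

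**Proof:** Call the components of $S$ *clusters*. Let $I_{e,C}$ indicate that $C$ is a cluster with seed set $e$, and define
$$Y_j(\phi)=\sum_{|e|=j}\sum_C\phi(e,C)I_{e,C},\qquad j=1,2.$$
For bounded $\phi$ and $\psi$, Claims 1 and 3 of the supplementary materials give $E[I_{e,C}]=\alpha_eP_e(C)(1+O(\alpha))$ and
$$\operatorname{Cov}(Y_j(\phi),Y_j(\psi))=\sum_{|e|=j}\sum_C\alpha_eP_e(C)\phi\psi+O(\alpha^{j+1}N),\tag{3}$$
$$\|Y_j(\phi)-E[Y_j(\phi)]\|_4=O\big(\sqrt{\alpha^jN}\big).\tag{4}$$
Write $X\approx X'$ if $\operatorname{Var}(X-X')=o(\sigma^2)$. This relation is preserved by conditional expectation.

Define $h_e=\sigma^2\pi_e/\alpha_e$, which is bounded. Claim 4 linearizes $\hat N$, and Claim 2 shows that clusters with three or more seeds are negligible. Together they give
$$-\sigma^2\hat N/N\approx\sum_eh_e\prod_{i\in e}x_i\approx Y_2(h).$$
The first assertion now follows from Expression (3).

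Define $p(C)=\sigma^2A(C)/T(C)$ and $\bar p=\sigma^2A(\mathcal H)/T(\mathcal H)$. Each is zero or an average of the $h_e$, so they are bounded. Define $p^*$ to equal $\bar p$ on $\mathcal H$ and $p$ elsewhere. With $J$ the number of clusters, define
$$R=\bar p\,(n_0-J)+\sum_{\text{clusters }C\notin\mathcal H}(p(C)-\bar p).$$
This is a function of $D_R$. A cluster with one seed contributes zero and a cluster with two contributes $p^*(C)$, so $R\approx Y_2(p^*)$ by Claim 2. By Expression (3), both $\operatorname{Var}(R)$ and $\operatorname{Cov}(Y_2(h),R)$ equal $\sigma^4V_{RB}+o(\sigma^2)$. The lower bound follows from
$$\operatorname{Var}(\hat N_{RB})\ge\operatorname{Cov}(\hat N,R)^2/\operatorname{Var}(R).$$

Now suppose $K=1$. Given $S$, the seed sets of the clusters are independent. The seed set of $C$ equals $e$, of any size, with probability proportional to $(\alpha/(1-\alpha))^{|e|}P_e(C)$. Conditioning first on $S$ and the number $n_C$ of seeds in each cluster gives $E[Y_2(h)\mid D_R]=E[Y_2(p)\mid D_R]$. Since $E[Y_2(p^*)\mid D_R]\approx R$, it remains to show that
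$$E[Y_2(\phi)\mid D_R]\approx0\quad\text{for }\phi=p-p^*=(p-\bar p)1_{\mathcal H}.\tag{5}$$
This follows from Expression (3) if $T(\mathcal H)=o(\sigma^2)$. By passing to subsequences, assume instead that $\mu=T(\mathcal H)/\alpha$ is of exact order $\alpha N$.

For $C\in\mathcal H$ define $\omega(C)=T(C)/(\alpha^2B(C))$, which is bounded by (A1). Given $S$, the odds of two seeds against one in such a cluster are $\alpha\omega(C)/(1-\alpha)$. Hence, for distinct clusters $C,C'\in\mathcal H$, the quantity
$$\omega(C')P(n_C=2,\ n_{C'}=1\mid D_R)$$
is symmetric in $C$ and $C'$. Multiplying by $\phi(C)-\phi(C')$ and summing shows that $E[Z\mid D_R]=0$, where
$$Z=Y_2(\phi)Y_1(\omega)-Y_2(1_{\mathcal H})Y_1(\omega\phi).$$
Here $E[Y_1(\omega)]=\mu(1+O(\alpha))$. Also $E[Y_1(\omega\phi)]=O(\alpha\mu)$, because $\sum_CT(C)\phi(C)=0$. By Expression (4), replacing each $Y_1$ by its mean changes $Z/\mu$ by $O(\sigma^2/\sqrt{\alpha N})=o(\sigma)$ in $L^2$. Therefore $Z/\mu\approx Y_2(\phi)$, which proves Expression (5). $\Box$

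The sets in $\mathcal H$ are pooled in Expression (1) because, to first order, the reduced data reveal how many such clusters conceal a second seed but not which ones do.

## 5 Bounds on the Gain

The bounds on $g$ below hold for each finite network, and their constants do not depend on $N$ or $\Delta$. For a family $\mathcal G\supseteq\mathcal H$, define $\tau(\mathcal G)=\sum_f\sum_{C\in\mathcal G}P_f(C)$. The Cauchy-Schwarz inequality gives $V_{RB}\ge A(\mathcal G)^2/T(\mathcal G)$, so
$$g\le\frac{\alpha^2V_0\,\tau(\mathcal G)}{A(\mathcal G)^2}.\tag{6}$$

Call a pair in $C$ *close* if its members are linked, or if some unit of $C$ is linked with both. Otherwise call it *far* in $C$. The terms of $\tau(\mathcal G)$ are split accordingly.

**Lemma 1:** *(i) The close terms of $\tau(\mathcal G)$ total at most $m(1+\beta(2-\beta)\kappa)$.*

*(ii) No pair is far in a set of $\mathcal H$.*

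*(iii) Suppose $f$ is far in $C$, and both $f$ and a link $\{u,v\}$ cover $C$. Then $f=\{a,b\}$, where $a,u,v,b$ is an induced path, $a\leftrightarrow u$ and $b\leftrightarrow v$.*

**Proof:** Linked pairs contribute at most $m$. If the ends of a path with two links are the seeds, its centre is sampled with probability at most $1-q^2=\beta(2-\beta)$. This gives (i).

If $\{a,b\}$ is far, no unit of $C$ is within distance one of both $a$ and $b$. This gives (ii). In (iii) it allows the names to be chosen so that $a\in\Gamma[u]$ and $b\in\Gamma[v]$. Then $u$ is not within distance one of $b$, nor $v$ of $a$, so the four units form an induced path. Since $f$ covers $C$, it follows that $a\to u$ and $b\to v$. $\Box$

### 5.1 Stratified Designs

**Theorem 2:** *For any network and design satisfying (A4), reciprocated or not,*
$$g\le c_\rho(1+\beta\kappa),$$
*where $c_\rho$ depends only on $\rho$.*

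**Proof:** Define $L=16\rho^2\kappa$. By Markov's inequality and Expression (2), the links with an end $j$ satisfying $d_j-1>L$ have $\pi$-mass at most $1/4$. Discard them, and choose one nomination $u\to v$ within each remaining link. For $a\leftrightarrow u$ define
$$W_{a,u}=\{j\in\Gamma_u\setminus\Gamma[a]:d_j-1\le L\}.$$
Let $0<\theta\le1/(2\rho)$. Call $C$ *typical* for $u\to v$ if $\{u,v\}$ covers $C$ and
$$|C\cap W_{a,u}|\ge\theta\beta|W_{a,u}|\quad\text{for every }a\in C\text{ with }a\leftrightarrow u\text{ and }v\in W_{a,u}.\tag{7}$$
Define $\mathcal G$ to consist of $\mathcal H$ and all sets typical for some chosen nomination.

To bound $A(\mathcal G)$, fix $a\leftrightarrow u$ and write $W=W_{a,u}$ and $\lambda=\beta|W|$. There are at most $|W|$ choices of $v\in W$. With seeds $\{u,v\}$, unit $a$ is sampled with probability at most $2\beta$. Independently, $|S\cap W|$ is at least one and stochastically dominates a $\operatorname{Bin}(|W|,\beta/\rho)$ variable. The inequality in Expression (7) can therefore fail only if $\lambda>1/\theta$, and then fails with probability at most $\exp(-\lambda/(8\rho))$ by the Chernoff bound. There are at most $2m$ choices of $(a,u)$, so the $\pi$-weighted probability of failure is at most
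$$8\rho^2\sup_{\lambda>1/\theta}\lambda\exp(-\lambda/(8\rho)).$$
Choose $\theta=\theta(\rho)$ to make this at most $1/4$. Then $A(\mathcal G)\ge1/2$.

By Lemma 1, each nonzero far term of $\tau(\mathcal G)$ has $f=\{a,b\}$ and a unit $u\in C$ such that $a\leftrightarrow u$, the distance from $b$ to $u$ exceeds one, and $W=W_{a,u}$ is nonempty with $|C\cap W|\ge\theta\beta|W|$. Fix such $a,u,b$. With seeds $f$, unit $u$ is sampled with probability at most $\beta$. Independently, members of $W$ can be recruited only by $b$. By Markov's inequality these terms total at most
$$\beta\cdot\frac{\beta|W\cap\Gamma_b|}{\theta\beta|W|}.$$
Since $\sum_{b\ne u}|W\cap\Gamma_b|\le L|W|$, all far terms total at most $2m\beta L/\theta$. Expressions (2) and (6) now give
$$g\le8\rho^4\big(1+2\beta\kappa+32\rho^2\beta\kappa/\theta\big).\qquad\Box$$

### 5.2 The Sharp Constant

**Theorem 3:** *Suppose $K=1$, the network is reciprocated and $0<\beta<1$. Then*
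$$g\le1+\beta(2-\beta)\kappa+c_\beta(1+\kappa)^{8/9},$$
*where $c_\beta$ depends only on $\beta$. If every component is a star, then $g=1+\beta(2-\beta)\kappa$.*

Every rational $\kappa\ge0$ occurs for some union of stars, so the coefficient $\beta(2-\beta)$ is optimal.

The proof rests on a counting lemma. Say that a pair $f=\{a,b\}$ *shadows* a link $e=\{u,v\}$, with tolerance $M$, if $a,u,v,b$ is an induced path and $|\Gamma[e]\setminus\Gamma[f]|\le M$.

**Lemma 2:** *Let $L\ge1$, $M\ge0$ and $0<\epsilon\le1$. In a reciprocated network with $m$ links, let $\mathcal F$ be a set of links whose ends have degree at most $L$ and at most $M$ common neighbours. One can delete at most $4\epsilon m$ links from $\mathcal F$ so that the number of pairs shadowing a remaining link is at most*
$$5(M+1)^2L^{2/3}m/\epsilon.$$

**Proof:** Define $F_u=\{v:\{u,v\}\in\mathcal F\}$, always with respect to the original $\mathcal F$, and consider only units with $F_u\ne\emptyset$. Define $\gamma=\epsilon/(2(M+1))$.

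*First deletion.* Call $a\in\Gamma_u$ a *near-copy* of $u$ if $|F_u\setminus\Gamma[a]|\le\gamma|F_u|$. In that case $\Gamma[a]$ contains at least half of $F_u$. Each $v\in F_u$ lies in $\Gamma[a]$ for at most $M+1$ units $a\in\Gamma_u$, so $u$ has at most $2(M+1)$ near-copies. Delete $\{u,v\}$ whenever $v\in F_u\setminus\Gamma[a]$ for a near-copy $a$ of $u$. This deletes at most $\epsilon\sum_u|F_u|\le2\epsilon m$ links.

Define
$$Q_u=\{b\notin\Gamma[u]:|\Gamma_b\cap F_u|\ge\gamma|F_u|/(M+1)\}.$$
Members of $F_u$ have degree at most $L$, so
$$|Q_u|\le2(M+1)^2L/\epsilon.\tag{8}$$
Suppose $\{a,b\}$ shadows a surviving link $\{u,v\}$. The set $W=F_u\setminus\Gamma[a]$ contains $v$, so $a$ is not a near-copy and $|W|>\gamma|F_u|$. Unit $b$ is linked with $v$ and with all but at most $M$ members of $W$. It is therefore linked with at least $\max(1,|W|-M)\ge|W|/(M+1)$ of them. Hence $b\in Q_u$, and by symmetry $a\in Q_v$.

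*Second deletion.* Define $\ell=M+L^{1/3}$. For $b\sim v$ and for $u\in F_v$, define
$$\mu(v,b)=|\{u'\in F_v:b\in Q_{u'}\}|,\qquad \nu(u,v)=|\{b\in\Gamma_v\cap Q_u:\mu(v,b)<\ell\}|.$$
The sum of $\nu(u,v)$ over ordered pairs equals the sum of those $\mu(v,b)$ that are below $\ell$, so it is at most $2m\ell$. Delete $\{u,v\}$ if $\nu(u,v)$ or $\nu(v,u)$ exceeds $\ell/\epsilon$. This deletes at most $2\epsilon m$ further links.

*Counting.* Let $\{a,b\}$ shadow a remaining link $\{u,v\}$. The pairs with $\mu(v,b)<\ell$ and $\mu(u,a)<\ell$ number at most
$$\sum_{\text{remaining }\{u,v\}}\nu(u,v)\nu(v,u)\le m\ell^2/\epsilon\le(M+1)^2L^{2/3}m/\epsilon.$$
For any other pair, assume by symmetry that $\mu(v,b)\ge\ell$. The units $u'$ counted by $\mu(v,b)$ lie in $\Gamma_v\setminus\Gamma[b]$, so all but at most $M$ of them lie in $\Gamma[a]$. None equals $a$, since $a\notin\Gamma_v$. Thus $(a,b)$ belongs to at least $L^{1/3}$ triples $(a,u',b)$ with $a\sim u'$ and $b\in Q_{u'}$. By Expression (8) there are at most $4(M+1)^2Lm/\epsilon$ such triples in all. These pairs therefore number at most $4(M+1)^2L^{2/3}m/\epsilon$. $\Box$

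**Proof of Theorem 3:** Define
$$\epsilon=(1+\kappa)^{-1/9},\qquad L=(1+\kappa)/\epsilon,\qquad M=\big\lceil8(\beta q)^{-2}\log L\big\rceil.$$
Theorem 2 covers bounded $\kappa$, so assume $\epsilon\le1/14$.

Discard the links with an end of degree above $L$. There are at most $\sum_id_i^2/L=2\epsilon m$ of them. Call any other link *thin* if its ends have at most $M$ common neighbours, and *thick* otherwise. Apply Lemma 2 to the thin links and discard those it deletes. At least $(1-6\epsilon)m$ links are retained.

Call $C$ *typical* for a retained link $e=\{u,v\}$ if $e$ covers $C$ and the following hold:

- (a) every pair $f$ covering $C$ has $|\Gamma[e]\setminus\Gamma[f]|\le M$;
- (b) if $e$ is thick, $C$ contains at least a fraction $\beta+\beta q/2$ of $\Gamma_u\cap\Gamma_v$.

Define $\mathcal G$ to consist of $\mathcal H$ and all sets typical for some retained link.

Take $e$ as the seed set. There are at most $2L^2$ pairs in $\Gamma[e]$, and a pair violating the inequality in (a) covers $S$ with probability at most $q^M\le L^{-8}$. Common neighbours of $u$ and $v$ are sampled independently with probability $\beta+\beta q$. By the inequality of Hoeffding (1963), (b) fails with probability at most $\exp(-M\beta^2q^2/2)\le L^{-4}$. Since $2L^{-6}+L^{-4}\le\epsilon$, it follows that $A(\mathcal G)\ge1-7\epsilon$.

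By Lemma 1 and (a), in every nonzero far term of $\tau(\mathcal G)$ the pair $f=\{a,b\}$ shadows a retained link $\{u,v\}$ for which $C$ is typical. Each pair contributes at most one in total, so Lemma 2 bounds the terms arising from thin links.

For thick links there are at most $mL^2$ paths $a,u,v,b$. Fix one and take $\{a,b\}$ as the seed set. Neither seed lies in $\Gamma_u\cap\Gamma_v$. If the seeds are far in $S$, no unit linked with both has been sampled. The other units of $\Gamma_u\cap\Gamma_v$ are sampled independently with probability at most $\beta$. By Hoeffding's inequality, the probability that the seeds are far and (b) holds is at most $L^{-4}$. Thick links therefore contribute at most $m$.

Expression (6) and Lemma 1 give
$$g\le\frac{2+\beta(2-\beta)\kappa+5(M+1)^2L^{2/3}/\epsilon}{(1-7\epsilon)^2}.$$
Here $L^{2/3}/\epsilon=(1+\kappa)^{23/27}$, $\epsilon\kappa\le(1+\kappa)^{8/9}$, and $M$ is logarithmic in $1+\kappa$. This proves the bound.

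In a union of stars, every connected set is a single unit or contains a centre. Since $\beta<1$, all such sets lie in $\mathcal H$. Two leaves of one star produce a connected sample with probability $1-q^2$. Hence $A(\mathcal H)=1$ and $T(\mathcal H)=\alpha^2m(1+\beta(2-\beta)\kappa)$, and Expression (1) gives the stated value. $\Box$

### 5.3 The Population Mean

Define $d(z)=\sum_id_i(z_i-\bar z)^2/\sum_i(z_i-\bar z)^2$, which is at most $\Delta$.

**Theorem 4:** *Assume (A1) and (A2), with $K=1$, reciprocated links and $0<\beta<1$. Suppose the responses are bounded and their population variance is bounded away from zero. Then $\operatorname{Var}(\bar z_{S_0})/\operatorname{Var}(\bar z_{RB})=(1+o(1))g_z$, where*
$$g_z\le1+\beta d(z)/q.$$
*For disjoint cliques of size $\Delta+1$ with equal mean responses, $g_z=\beta\Delta/(q(1-q^\Delta))$. Hence the largest gain with degrees at most $\Delta$ lies between $\beta\Delta/q$ and $1+\beta\Delta/q$.*

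**Proof:** Centre the responses so that $\bar z=0$. On $\mathcal H$ define $\zeta(C)=\sum_iP_i(C)z_i/B(C)$, and define
$$g_z=\sum_iz_i^2\Big/\sum_{C\in\mathcal H}B(C)\zeta(C)^2.$$
To bound this, define
$$\phi_j(C)=\frac{1(j\in C)-\beta}{q}\,1(C\subseteq\Gamma[j]),\qquad \psi=\sum_jz_j\phi_j.$$
Let $E_i$ denote expectation with the single seed $i$. With this seed, $\phi_i=1$ and $\phi_j=0$ for $j\notin\Gamma[i]$. For $j\in\Gamma_i$, define $W_j=\Gamma_i\setminus\Gamma[j]$. The second factor of $\phi_j$ indicates that no unit of $W_j$ is sampled, and is independent of the first. Hence $E_i[\phi_j]=0$ and $E_i[\phi_j^2]=\beta q^{|W_j|-1}$.

For distinct $j,l\in\Gamma_i$, independence gives $E_i[\phi_j\phi_l]=0$ if $j\sim l$. Otherwise $l\in W_j$ and $j\in W_l$, so
$$E_i[\phi_j\phi_l]=\beta^2q^{|W_j\cup W_l|-2}\le\beta^2q^{|W_j|-1}.$$
The matrix of these second moments is symmetric and nonnegative. Its $j$th row sum is at most $(\beta/q)q^{|W_j|}(1+\beta|W_j|)\le\beta/q$, so its operator norm is at most $\beta/q$. Therefore
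$$E_i[\psi]=z_i,\qquad E_i[\psi^2]\le z_i^2+\frac\beta q\sum_{j\sim i}z_j^2.$$
Summing over $i$ gives $\sum_CB\zeta\psi=\sum_iz_i^2$ and $\sum_CB\psi^2\le(1+\beta d(z)/q)\sum_iz_i^2$. The Cauchy-Schwarz inequality yields the bound on $g_z$.

For the variances, note that $\alpha N\bar z_{S_0}-\sum_ix_iz_i=\bar z_{S_0}(\alpha N-n_0)$. Separating the event $n_0<\alpha N/2$ and using Claim 1 gives $\|\bar z_{S_0}\|_4=O((\alpha N)^{-1/2})$, so this difference is $O(1)$ in $L^2$. By Claim 2, $\sum_ix_iz_i$ differs from $Y_1(z)$ by a term of variance $o(\alpha N)$. The same holds for $Y_1(\zeta)$ and the sum of $\zeta$ over all clusters in $\mathcal H$, which is a function of $S$. As in Theorem 1, $E[Y_1(z)\mid D_R]=E[Y_1(\zeta)\mid D_R]$. By Expression (3), the variances of $\alpha N\bar z_{S_0}$ and $\alpha N\bar z_{RB}$ are $\alpha\sum_iz_i^2$ and $\alpha\sum_CB\zeta^2$, up to $o(\alpha N)$. Both are of exact order $\alpha N$, so their ratio is $(1+o(1))g_z$.

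In a clique, $\zeta(C)$ is the mean response in $C$. A uniformly chosen seed produces a simple random sample of size $n=1+\operatorname{Bin}(\Delta,\beta)$. Hence
$$\frac1{g_z}=E\Big[\frac{\Delta+1-n}{\Delta n}\Big]=\frac1\Delta\Big(\frac{1-q^{\Delta+1}}\beta-1\Big)=\frac{q(1-q^\Delta)}{\beta\Delta}.\qquad\Box$$

## 6 Network Studies

Both studies use one stratum and reciprocated links.

### 6.1 Study 1: Regular Networks without Short Cycles

Suppose $\beta<1$, all degrees equal $\kappa+1\ge2$, and no cycle has length below seven. Define $p_0,p_1,p_2$ to be the probabilities that a $\operatorname{Bin}(\kappa,\beta)$ variable is zero, one, and at least two. Define $\delta=\beta\kappa q^\kappa=qp_1$.

Two linked seeds produce a set in $\mathcal H$ exactly when at least one of them recruits no further unit. This has probability $A_0=1-(1-p_0)^2$. Two unlinked seeds produce a set in $\mathcal H$ only by recruiting their common neighbour and no one else. Hence
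$$\tau(\mathcal H)/m=A_0+\kappa(1-q^2)p_0^2=A_0+(1+q)\delta p_0.$$

Otherwise linked seeds produce two stars joined at their centres. Every other covering pair is obtained by replacing one or both centres with a leaf, which must be that centre's only leaf. One replacement multiplies the probability of the set by $q(1+q)$, and two replacements multiply it by $q^2$. Expression (1) becomes
$$\frac1g=\frac{A_0^2}{A_0+(1+q)\delta p_0}+\frac{p_1^2}{1+2q+3q^2}+\frac{2p_1p_2}{1+q+q^2}+p_2^2.$$
The first three terms fall short of $A_0$, $p_1^2$ and $2p_1p_2$ by at most $2\delta p_0$, $2\delta p_1$ and $2\delta p_2$, respectively. Therefore $1/g\ge1-2\delta$, and
$$g\le\frac1{1-2\beta\kappa\exp(-\beta\kappa)}<4.$$

The same data support a much larger gain when $\beta\kappa$ is large. Coincidences among the neighbours of sampled units are used for size estimation by Hardiman and Katzir (2013) and Khan et al. (2018), and that idea is adapted here to paths with three links.

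Define $\xi_u$ to be $1$ for a seed, $1/(1-q^j)$ for a unit of $S\setminus S_0$ linked with $j$ seeds, and $0$ outside $S$. Given $S_0$ these variables are independent, and $\xi_u$ has mean one whenever $u$ is linked with a seed. Summing over ordered paths of four distinct units and over ordered links, define
$$r^*=\sum_{(a,u,v,b)}x_a\xi_u\xi_vx_b,\qquad t^*=\sum_{(u,v)}x_u\xi_v\Big[(d_u-1)(d_v-1)-\sum_{j\in\Gamma_u\cap\Gamma_v}\xi_j\Big].$$
Both can be computed from the observed data and $\beta$. On any reciprocated network with $\Pi$ such paths, $E[r^*]=\alpha^2\Pi$ and $E[t^*]=\alpha\Pi$. By Claim 4, the estimator
$$\tilde N=n_0\frac{t^*+1}{r^*+1}$$
satisfies $\tilde N/N\to1$ in $L^2$ under (A1) and (A2), provided $\Pi/N$ is bounded away from zero.

On the present networks there are $m\kappa^2$ pairs at distance three. As the seeds of a two-seed cluster, such a pair contributes $2/\beta^2$ to $r^*$ when both inner units are recruited, which has probability $\beta^2$. Other pairs contribute zero. Claims 2–4 give
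$$\operatorname{Var}(\tilde N)=\frac{(1+o(1))N^2}{\alpha^2m\beta^2\kappa^2}.$$
Thus $\tilde N$ gains $\beta^2\kappa^2$, while the Rao-Blackwell gain tends to one as $\beta\kappa$ grows.

### 6.2 Study 2: Complete Tracing

Vincent (2017) anticipates few consistent reorderings when $\beta=1$. The order in Theorem 2 is nevertheless attained in that case.

Take $n\ge4$ cliques. Each pair of cliques shares one unit that belongs to no third clique, and each clique has $n$ further private units. Then $m=n(2n-1)(n-1)$ and $\kappa<4n$. The family $\mathcal H$ consists of the cliques and the unions of two cliques, so pairs of private units give $\tau(\mathcal H)\ge\binom n2n^2$. Every other set produced by a link is a union of three cliques. Each such union is produced by three linked pairs and $3n$ unlinked pairs. Expression (1) gives
$$\frac1g\le\frac m{\tau(\mathcal H)}+\frac1{n+1}\le\frac5n.$$
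Hence $g\ge\kappa/20$. Taking disjoint copies changes neither $g$ nor $\kappa$, and gives a sequence to which Theorem 1 applies.

## 7 Discussion

The bounds concern the exact Rao-Blackwell estimator. A Markov chain that starts at the observed ordering and preserves the conditional distribution gives an average with conditional mean $\hat N_{RB}$. Its variance is at least as large, so better resampling of this kind cannot overcome the bounds. Study 1 shows that changing the preliminary estimator can.

Degrees are held bounded as $N$ grows, and the $o(1)$ terms depend on $\Delta$ and on the tracing probabilities. Nothing is claimed for fixed sampling fractions or for certainty strata, both of which occur in the simulations of Vincent (2017).

The exponent $8/9$ is not claimed to be optimal. The sharp leading constant remains open for complete tracing, for unreciprocated nominations and for several strata, as does the largest gain with more than one wave.

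## 8 Supplementary Materials

Assume (A1) and (A2) throughout. Define $\eta_i$ to consist of $x_i$ and the coins on the nominations made by $i$. The $\eta_i$ are independent.

Call $X=\sum_iX_i$ a *local sum of order $j$* if the $X_i$ are uniformly bounded, each $X_i$ is determined by the $\eta_l$ within a fixed distance of $i$, and $X_i=0$ unless at least $j$ seeds lie within that distance. The statistics $n_{0k}$, $t_k$, $t^*$ and $Y_1(\phi)$ are of order one, and $r_k$, $r^*$ and $Y_2(\phi)$ are of order two.

**Claim 1:** *A local sum of order $j\in\{1,2\}$ has $E[X]=O(\alpha^jN)$ and $\|X-E[X]\|_s=O(\sqrt{\alpha^jN})$ for every fixed $s\ge2$.*

**Proof:** Each term is nonzero with probability $O(\alpha^j)$. Since degrees are bounded, the terms split into a bounded number of classes, each consisting of independent variables. For independent centred $Z_i$, the inequality of Rosenthal (1970) bounds $E|\sum Z_i|^s$ by a constant times $\sum E|Z_i|^s+(\sum E[Z_i^2])^{s/2}$. Apply it to each class and use $\alpha^jN\to\infty$. $\Box$

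**Claim 2:** *Fix $j\ge1$. Suppose $|\psi(e,C)|\le c|e|$ for seed sets $e$ of every size, and $\psi(e,C)=0$ when $|e|<j$. Then $X=\sum_{\text{clusters }C}\psi(S_0\cap C,C)$ has variance $O(\alpha^jN)$.*

**Proof:** The seeds of a cluster form a connected set in the bounded-degree graph that joins units at distance at most three. Each unit of the cluster is within distance one of one of these seeds. Counting connected sets shows that a given unit lies in a cluster with $n$ seeds with probability at most $(c'\alpha)^n$, where $c'$ depends only on $\Delta$.

Let $X^{(i)}$ be the value of $X$ after $\eta_i$ is redrawn. Only clusters that come within distance two of $i$, before or after the change, are affected, and there are boundedly many of these. Hence
$$E[(X-X^{(i)})^2]=O\Big(\sum_{n\ge j}n^2(c'\alpha)^n\Big)=O(\alpha^j).$$
The claim follows from $\operatorname{Var}(X)\le\frac12\sum_iE[(X-X^{(i)})^2]$ (Efron and Stein, 1981; Steele, 1986). $\Box$

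**Claim 3:** *For $|e|=j\in\{1,2\}$, $E[I_{e,C}]=\alpha_eP_e(C)(1+O(\alpha))$, and Expression (3) holds.*

**Proof:** The event $I_{e,C}=1$ requires that the members of $e$ are seeds and, with their recruits, make up exactly $C$. This has probability $\alpha_eP_e(C)$. It is also sufficient if no other seed lies within distance two of $C$, an independent event of probability $1-O(\alpha)$.

There are $O(N)$ indicators with $P_e(C)>0$, and each is independent of all but boundedly many others. Two distinct indicators can both equal one only if $2j$ specified units are seeds. Their covariance is therefore $O(\alpha^{2j})$, as is the square of each mean. Since $2j\ge j+1$, summing gives Expression (3). $\Box$

**Claim 4:** *Let $n$ and $t$ be local sums of order one with positive means of exact order $\alpha N$. Let $r\ge0$ be a local sum of order two with mean of exact order $\sigma^2$. For fixed $c_1,c_2\ge0$ and $c_3>0$,*
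$$\frac{(n+c_1)(t+c_2)}{r+c_3}=\Lambda\Big(1-\frac{r-E[r]}{E[r]}+\varepsilon\Big),$$
*where $\Lambda=(1+o(1))E[n]E[t]/E[r]$ is nonrandom and $\|\varepsilon\|_2=o(1/\sigma)$.*

**Proof:** Define $\Lambda$ by replacing $n$, $t$ and $r$ on the left with their means. Define $a$, $b$ and $u$ to be the relative deviations of $n+c_1$, $t+c_2$ and $r+c_3$ from their means. The left side equals
$$\Lambda(1+a)(1+b)\Big(1-u+\frac{u^2}{1+u}\Big).$$
By Claim 1, in every $L^s$ the terms $a$ and $b$ are $O((\alpha N)^{-1/2})=o(1/\sigma)$, and $u$ is $O(1/\sigma)$.

The factor $1/(1+u)$ is always $O(\sigma^2)$. It is at most two unless $u<-1/2$, an event of probability $O(\sigma^{-s})$ for every $s$. It is therefore bounded in every $L^s$. By Hölder's inequality, all terms other than $1-u$ are $o(1/\sigma)$ in $L^2$. Finally, $u=(1+o(1))(r-E[r])/E[r]$ with a nonrandom $o(1)$. $\Box$

For $(n,t,r)=(n_{0k},t_k,r_k)$, assumptions (A3) and (A4) give the required orders, and $E[n]E[t]/E[r]=N_k$. Summing over strata gives the linearization used in Theorem 1.
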